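# ON THE SPARSITY LIMIT OF COMPRESSIVE COVARIANCE SENSING WITH HARMONIC FRAMES OF PRIME ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $\mathbf A$ consist of any $m$ rows of the DFT matrix of prime order $N$, where $m$ and $N/m$ exceed an absolute constant. We show that a random $k$-sparse matrix $\mathbf X$ is, with high probability, the only $k$-sparse matrix with sketch $\mathbf{AXA}^*$ as soon as $m^2\ge k+6\log N/\log(N/m)$. For $N\ge m^2/2$ it suffices that $k\le m^2-5$, whereas no sensing matrix reaches $k=m^2$. For $m\le k\le m^2-m$, the failure probability has the optimal exponent up to a constant factor. If $\mathbf X$ is Hermitian with known diagonal, then $\binom m2$ randomly placed correlations are determined with probability $1-O(m/N)$, and for consecutive rows this number is exact. The guarantees concern uniqueness, not efficient or stable recovery.

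***Index Terms*—** Covariance sketching, Kronecker product, statistical RIP, polynomial interpolation

## 1. INTRODUCTION

Let $\mathbf X\in\mathbb C^{N\times N}$ be the covariance matrix of a random vector, or the cross-covariance matrix of two. Compressing the vectors by $\mathbf A\in\mathbb C^{m\times N}$ replaces $\mathbf X$ by the sketch $\mathbf Y=\mathbf{AXA}^*$, that is,

$$\operatorname{vec}(\mathbf Y)=\mathbf C\operatorname{vec}(\mathbf X),\qquad \mathbf C=\overline{\mathbf A}\otimes\mathbf A. \tag{1}$$

This paper asks how close the sparsity $k$ of $\mathbf X$ can come to the number $m^2$ of measurements when $\mathbf A$ is deterministic.

Guarantees for all $k$-sparse matrices stop at $k=m/2$, because the support may lie in one column. Kaplan, Pohl and Lee [1] therefore take $\mathbf X$ at random and study the uniqueness-guaranteed statistical RIP (UStRIP) of [2]. For partial Fourier matrices built from difference sets, they state a guarantee with $m^2$ of order $k\log N$. The bound printed in [1, eq. (5)] contains $m^{2\eta}$ where substitution into their Theorem 2 gives $m^\eta$. However, the order $k\log N$ also follows from general results on incoherent tight frames [3, 4]. Random sensing matrices with an efficient decoder are treated in [5], again with logarithmic losses.

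For uniqueness alone, the issue is the rank of a random set of columns of $\mathbf C$. The closest earlier results are the following.

- Pfister, Sprumont and Zémor [6] show that tensor products of codes preserve erasure capacity. This locates the rank threshold to first order, at $(1+o(1))m^2$.
- For Vandermonde factors with nodes drawn from a continuous distribution, full rank holds almost surely [7]. On a grid of $N$ nodes, the corresponding Schwartz–Zippel bound is $O(m^3/N)$. It is void for difference sets, which have $N\le m^2$.
- Luh [8] reaches the exact dimension for tensor powers of independent Boolean vectors. Here, by contrast, all columns are formed from the same $N$ prescribed vectors.
- Chebotarev's theorem [9] settles a single Fourier matrix of prime order. An extension to certain rows of its Kronecker square is given in [10].

We show that for prime $N$ and an arbitrary choice of rows, with $m$ and $N/m$ large, uniqueness fails with probability at most

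$$N^2\Big(\frac{cm}{N}\Big)^{m^2-k}+\Big(\frac{ck}{mN}\Big)^{m/3}. \tag{2}$$

So the logarithmic factor of [1] becomes an additive term. This term is bounded when $N\ge m^{1+\alpha}$ for a fixed $\alpha>0$.

Sec. 2 reduces UStRIP to linear independence. Sec. 3 proves the main tool, a theorem on interpolation at random grid points. Sec. 4 applies it to harmonic frames, and Sec. 5 gives the lower bounds.

## 2. NOTATIONS AND USTRIP

**General notations** The letter $c$ denotes large absolute constants, which may increase from line to line. The columns $\boldsymbol a_0,\dots,\boldsymbol a_{N-1}$ of $\mathbf A$ are always assumed nonzero. For $\mathcal K\subset\mathbb Z_N$ with $|\mathcal K|=m$ and $\omega=e^{2\pi\mathrm i/N}$, the *harmonic frame* is

$$\mathbf A_{\mathcal K}=m^{-1/2}\,[\omega^{uj}]_{u\in\mathcal K,\ 0\le j<N}.$$

**Statistical RIP** Let $1\le k<N^2$. A *random $k$-sparse vector* $\boldsymbol x\in\mathbb C^{N^2}$ has a uniformly random support $S$ of size $k$, and is uniform on the unit sphere of $\mathbb C^S$.

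**Definition 1:** *Let $\varepsilon_k(\mathbf A)$ be the probability that $\mathbf C\boldsymbol z=\mathbf C\boldsymbol x$ for some $\boldsymbol z\ne\boldsymbol x$ with at most $k$ nonzero entries. As in [1], $\mathbf C$ has $(k,\delta,\epsilon)$-UStRIP if both $\varepsilon_k(\mathbf A)$ and $\mathbb P(|\,\|\mathbf C\boldsymbol x\|_2^2-1|>\delta)$ are less than $\epsilon$.*

Call $S$ *good* if the columns of $\mathbf C$ indexed by $S\cup\{j\}$ are independent for every $j\notin S$. The next two lemmas are routine.

**Lemma 1:** *$\varepsilon_k(\mathbf A)$ is the probability that $S$ is not good. In particular,*

$$\varepsilon_k(\mathbf A)\le N^2\;\mathbb P(k+1\text{ distinct random columns of }\mathbf C\text{ are dependent}). \tag{3}$$

*Proof:* Let $W_S$ be the span of the columns in $S$. If $S$ is good, a competitor $\boldsymbol z$ must be supported in a $k$-set $S'\neq S$. The space $W_{S'}$ has dimension at most $k$ and contains a column outside $W_S$. Hence $W_S\cap W_{S'}$ is a proper subspace of $W_S$, and $\mathbf C\boldsymbol x$ avoids these finitely many subspaces almost surely.

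If $S$ is not good, some nonzero kernel vector is supported in a set $S\cup\{j\}$. It has a nonzero entry in $S$. Subtracting a suitable multiple of it from $\boldsymbol x$ cancels that entry and produces a competitor. Finally, (3) is a union bound over $j$. ∎

**Lemma 2:** *For $\mathbf A=\mathbf A_{\mathcal K}$ and $m\ge 2$, the matrix $\mathbf C$ has $(k,\delta,\epsilon)$-UStRIP with $\epsilon=\varepsilon_k(\mathbf A)+(\delta m)^{-2}$.*

*Proof:* Put $L=N^2$ and $\mathbf G=\mathbf C^*\mathbf C$. Since $\mathbf C$ is a unit-norm tight frame, $\sum_{i\ne j}|G_{ij}|^2=L^2/m^2-L$. The phases of the entries of $\boldsymbol x$ are independent and uniform, and by symmetry $\mathbb E|x_i|^2|x_j|^2\le 1/(L(L-1))$ for $i\ne j$. Therefore

$$\mathbb E(\|\mathbf C\boldsymbol x\|_2^2-1)^2=\sum_{i\ne j}|G_{ij}|^2\,\mathbb E|x_i|^2|x_j|^2<m^{-2},$$

and Chebyshev's inequality applies. ∎

## 3. INTERPOLATION AT RANDOM GRID POINTS

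Let $\mathbb K$ be an algebraically closed field, and let $\mathcal P_n\subset\mathbb K[x,y]$ be the polynomials of total degree at most $n$. Fix a linear space $V$ with

$$\mathcal P_n\subseteq V\subseteq\mathcal P_{2n},\qquad M=\dim V .$$

For $z\in\mathbb K^2$, let $v(z)\in\mathbb K^M$ list the values at $z$ of a fixed basis of $V$. A set of points is *independent for $V$* if its vectors $v(z)$ are linearly independent. A *circuit* is a minimal dependent set. The linear relation on a circuit has no zero coefficient.

**Theorem 1:** *There are absolute constants $c,n_0$ with the following property. Let $n\ge n_0$ and $N\ge cn$, and let $\mathbb K$ have characteristic $0$ or greater than $2n$. Let $\Omega\subseteq\mathcal X\times\mathcal Y\subset\mathbb K^2$, where $|\mathcal X|=|\mathcal Y|=N$ and $|\Omega|\ge N^2/3$. For $1\le t\le M$, a uniformly random $t$-subset of $\Omega$ is dependent for $V$ with probability at most*

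$$\Big(\frac{cn}{N}\Big)^{M-t+1}+\Big(\frac{ct}{nN}\Big)^{n/2}. \tag{4}$$

The hypotheses of the theorem are in force throughout this section. Put $\rho=n/N$, and note that $M\le3n^2$. Draw $z_1,\dots,z_M$ from $\Omega$ without replacement, and let $S_i=\{z_1,\dots,z_i\}$. We use two standard facts.

**(F1)** Conditioned on any of the other points, $z_i$ takes a given value with probability at most $1/(|\Omega|-M)\le4/N^2$. A nonzero polynomial of degree at most $d$ has at most $dN$ zeros in $\mathcal X\times\mathcal Y$ [11]. So it vanishes at $z_i$ with conditional probability at most $4d/N$.

**(F2)** A system of polynomials of degree at most $\Delta$ in $q$ variables has at most $\Delta^q$ common zeros at which its Jacobian has rank $q$. This is Bézout's inequality [12], applied to $q$ generic linear combinations of the equations.

The proof sorts circuits by size. Small circuits force many points onto a curve, a phenomenon of Cayley–Bacharach type. Sharper forms of this deterministic step are known [13].

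**Lemma 3:** *The probability that $S_t$ contains a circuit with at most $n^2/200$ points is at most $(ct/(nN))^{n/2}$.*

*Proof:* We first recall a classical fact. A nonempty set $U$ of common zeros of coprime polynomials of degrees $d$ and $b$ is independent for $\mathcal P_{d+b}$. To see this, homogenize both polynomials, and choose a line $\ell=0$ that misses their finitely many common projective zeros. On this line they restrict to coprime binary forms, which generate all binary forms of degree at least $d+b-1$. Hence every ternary form of degree $j>d+b$ agrees on $U$ with $\ell$ times a form of degree $j-1$. The dimension of $\mathcal P_j|_U$ is thus constant for $j\ge d+b$, and it equals $|U|$ for large $j$.

Now let $T$ be a circuit with $|T|\le n^2/200$. Let $g$ be a nonzero polynomial of least degree $a$ that vanishes on $T$. Then $a(a+1)/2\le|T|$, so $1\le a\le n/10$. Let $h$ be an irreducible factor of $g$, of degree $d$, and put

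$$U=\{z\in T:(g/h)(z)\ne0\}.$$

This set is nonempty by the minimality of $a$, and $h$ vanishes on it. Multiplying the coefficients of the relation on $T$ by the values of $g/h$ shows that $U$ is dependent for $\mathcal P_{n-a}$.

Put $b=n-2a$, so that $d+b\le n-a$. By the first paragraph, every polynomial in $\mathcal P_b$ that vanishes on $U$ is divisible by $h$. Consequently

$$|U|\ge\dim\mathcal P_b-\dim\mathcal P_{b-d}\ge d(b-d)\ge 0.7\,dn .$$

Choose $U_0\subseteq U$ maximal independent for $\mathcal P_d$. Then $|U_0|\le\dim\mathcal P_d-1\le2d^2\le dn/5$. Select, by a fixed rule depending only on $U_0$ and $d$, a nonzero polynomial in $\mathcal P_d$ that vanishes on $U_0$. It vanishes on all of $U$, and hence at $r=\lceil dn/2\rceil$ or more further points of $S_t$.

For given $d$, the number of possible index sets for $U_0$ is at most

$$\sum_{i\le2d^2}\binom{3n^2}{i}\le(3n/d)^{4d^2}\le e^{12dn}.$$

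For each of them, (F1) bounds the probability of $r$ further zeros by $\binom tr(4d/N)^r\le(24t/(nN))^{dn/2}$. Summing $(ct/(nN))^{dn/2}$ over $d\ge1$ proves the claim. ∎

Larger circuits are controlled by tangent vectors, in the spirit of Terracini's lemma [14]. Put

$$\tau(U)=\dim\operatorname{span}\{v(z),\ \partial_xv(z),\ \partial_yv(z):z\in U\}.$$

**Definition 2:** *A set $T$ is regular if $\tau(U)\ge\min\{M,\tfrac32|U|\}$ for all $U\subseteq T$ with $|U|\ge n^2/400$.*

Subsets of regular sets are regular.

**Lemma 4:** *$S_M$ fails to be regular with probability at most $(c\rho)^{n^2/1600}$.*

*Proof:* Fix $u\ge n^2/400$ indices and expose their points one at a time. Let $L\subseteq V$ consist of the polynomials that vanish, together with both partial derivatives, at the points exposed so far. Its codimension is the current value of $\tau$. Call a step *bad* if it neither lowers $\dim L$ by at least two nor ends with $L=0$.

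If $L$ is spanned by one nonzero polynomial, a bad step requires that polynomial to vanish at the new point. If $\dim L\ge2$, pick independent $f,g\in L$. At least one of

$$f\,\partial_xg-g\,\partial_xf,\qquad f\,\partial_yg-g\,\partial_yf$$

is a nonzero polynomial. Indeed, suppose both are zero. This remains true after cancelling $\gcd(f,g)$. Each of the two coprime quotients then divides its own partial derivatives, which must therefore vanish. By the assumption on the characteristic, both quotients are constant, a contradiction.

Wherever this nonzero polynomial does not vanish, the value and one derivative impose two independent conditions on $L$. Its degree is at most $4n$. By (F1), each step is thus bad with conditional probability at most $16\rho$.

If at most $u/4$ steps are bad, then $\tau\ge\min\{M,3u/2\}$ at the end. A union bound over the index set and the set of bad steps gives the bound $4^M(16\rho)^{n^2/1600}$. ∎

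The next lemma is the central estimate. For a circuit of nearly $M$ points, it gains a factor of order $\rho$ for every dimension that the circuit fails to span.

**Lemma 5:** *Let $n^2/200<s\le M$ and $r=r(s)=\min\{M+1-s,\lceil s/10\rceil\}$. Then*

$$\mathbb P(S_s\text{ is a regular circuit})\le(512\rho)^r .$$

*Proof:* Consider sequences $(i_1,\partial_1),\dots,(i_r,\partial_r)$ of distinct indices $i_l\le s$ and derivatives $\partial_l\in\{\partial_x,\partial_y\}$. Call such a sequence a *witness* if the vectors $\partial_lv(z_{i_l})$ are independent modulo the span of $v(z_1),\dots,v(z_s)$. We count witnesses in two ways.

First, a regular circuit has at least $(s/8)^r$ witnesses. Suppose $l<r$ terms have been chosen. Their vectors, together with $v(z_1),\dots,v(z_s)$, span a space $W$ with

$$\dim W=s-1+l<\min\{M,9s/8\}.$$

By regularity, fewer than $3s/4$ points have both derivative vectors in $W$. Fewer than $s/10$ indices have been used, so at least $s/8$ choices remain for the next term.

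Second, fix one sequence, say with $i_l=l$. We bound the probability that $S_s$ is a circuit having this witness. Condition on $z_{r+1},\dots,z_s$. For $l\le r$, let $\xi_l$ be the coordinate of $z_l$ to which $\partial_l$ refers. Fix the other coordinate of each of these $r$ points, which can be done in $N^r$ ways. Let $\pi$ be the quotient map modulo $v(z_{r+1}),\dots,v(z_{s-1})$, and consider the system

$$\sum_{l=1}^r\beta_l^{2n}\,\pi v(z_l)+\pi v(z_s)=0 \tag{5}$$

in the $2r$ unknowns $\beta_l,\xi_l\in\mathbb K$. Its equations have degree at most $4n$.

Suppose that $\xi$ yields a circuit with the given witness. Normalize its relation so that $v(z_s)$ has coefficient one. All coefficients are nonzero, and each has $2n$ distinct $2n$-th roots. So $\xi$ gives $(2n)^r$ solutions of (5).

At these solutions, the columns of the Jacobian are nonzero multiples of $\pi v(z_l)$ and $\pi\partial_lv(z_l)$ for $l\le r$. They are independent, because $v(z_1),\dots,v(z_{s-1})$ is a basis of the span of the circuit and the sequence is a witness. By (F2), the number of such $\xi$ is at most $(4n)^{2r}/(2n)^r=(8n)^r$. By (F1), the probability in question is at most

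$$N^r(8n)^r(4/N^2)^r=(32\rho)^r .$$

There are at most $(2s)^r$ sequences. Comparing the two counts bounds the probability of a regular circuit by $(2s)^r(32\rho)^r/(s/8)^r=(512\rho)^r$. ∎

*Proof of Theorem 1:* Put $w=M-t$ and $\gamma=1536\rho\le1/2$. Call a circuit *large* if it has at least $(1-\gamma)M$ points. If $S_t$ is dependent, one of the following four events occurs.

(i) $S_t$ contains a circuit with at most $n^2/200$ points. This is covered by Lemma 3.

(ii) We have $t>n^2/200$, and either $S_M$ is not regular, or $S_t$ contains a regular circuit of size $s>n^2/200$ with $r(s)=\lceil s/10\rceil$. By Lemmas 4 and 5, the probability is at most

$$(c\rho)^{n^2/1600}+2^M(512\rho)^{n^2/2000}\le(c\rho)^{n^2/2000}.$$

Since $\rho<200t/(nN)$ and $n\ge n_0$, this is absorbed by the second term of (4).

(iii) $S_t$ contains a regular circuit of size $s>n^2/200$ with $r(s)=M+1-s>\gamma M$. Write $s=t-j$, so that $r=w+1+j$. We have $(512\rho)^r=3^{-r}\gamma^r\le e^{-\gamma M}\gamma^r$. By Lemma 5, the probability is at most

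$$e^{-\gamma M}\gamma^{w+1}\sum_j\binom tj\gamma^j=e^{-\gamma M}\gamma^{w+1}(1+\gamma)^t\le\gamma^{w+1}.$$

(iv) $S_t$ contains a large circuit. Here we use exchangeability, as in the proofs of nonsingularity of random matrices that go back to Komlós [15]. For $i\le M$, let $F_i$ be the event that $S_i$ contains a large circuit. Let $E_i$ be the event that $v(z_i)$ lies in the span of $v(z_1),\dots,v(z_{i-1})$. Some nonzero $f\in V$ vanishes on $S_{i-1}$, and $E_i$ forces $f(z_i)=0$. Hence

$$\mathbb P(E_i\mid z_1,\dots,z_{i-1})\le8\rho\le\tfrac12 .$$

On the other hand, given the unordered set $S_i$, the point $z_i$ is uniform in it. On $F_i$ it belongs to a fixed large circuit with probability at least $1-\gamma$, and then $E_i$ holds. Since $F_{i-1}\subseteq F_i$, these two observations give

$$\tfrac12\,\mathbb P(F_{i-1})\le\mathbb P(F_i\setminus E_i)\le\gamma\,\mathbb P(F_i),\qquad(1-\gamma)\,\mathbb P(F_M)\le\mathbb P(E_M)\le8\rho .$$

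Thus $\mathbb P(F_t)\le16\rho(2\gamma)^w$. Adding the four bounds proves (4). ∎

## 4. HARMONIC FRAMES WITH RECOVERY GUARANTEE

We pass from Fourier matrices to polynomials by reducing modulo $1-\omega$, as in the usual proofs of Chebotarev's theorem [9]. For prime $N$, the minimal polynomial of $\omega$ takes the value $N$ at $1$. So $\omega\mapsto1$ defines a ring homomorphism $\phi:\mathbb Z[\omega]\to\mathbb F_N$, and $\phi(\overline\alpha)=\phi(\alpha)$ for all $\alpha$.

**Proposition 1:** *Let $N$ be prime. There is an invertible matrix $\mathbf Q$ such that $\mathbf B=\mathbf Q\mathbf A_{\mathcal K}$ has entries in $\mathbb Z[\omega]$ and $\phi(B_{lj})=\binom jl$ for $0\le l<m$ and $0\le j<N$.*

*Proof:* Let $\zeta_0,\dots,\zeta_{m-1}$ be the numbers $\omega^u$ with $u\in\mathcal K$. Define $B_{lj}$ as the divided difference of $\zeta\mapsto\zeta^j$ at $\zeta_0,\dots,\zeta_l$. This is an invertible triangular transformation of the rows. The divided difference equals the sum of all monomials of degree $j-l$ in $\zeta_0,\dots,\zeta_l$. There are $\binom jl$ such monomials, and $\phi$ maps each to $1$. ∎

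Let $\mathbb K$ be the algebraic closure of $\mathbb F_N$, and let $V_m$ be the space of polynomials of degree less than $m$ in each variable. The products $\binom xl\binom y{l'}$ with $l,l'<m$ form a basis of $V_m$. For the columns $\boldsymbol b_j$ of $\mathbf B$, Proposition 1 therefore says that

$$\phi(\boldsymbol b_i\boldsymbol b_j^*)\text{ represents the functional }f\mapsto f(i,j)\text{ on }V_m. \tag{6}$$

A minor with nonzero image under $\phi$ is nonzero. Hence independence after reduction implies independence over $\mathbb C$.

**Theorem 2:** *There are absolute constants $c,m_0$ with the following property. Let $m\ge m_0$, let $N\ge cm$ be prime, and let $\mathbf A=\mathbf A_{\mathcal K}$ for any $\mathcal K\subset\mathbb Z_N$ of size $m$.*

*(a) A uniformly random set of $m^2$ columns of $\mathbf C$ is a basis of $\mathbb C^{m^2}$ with probability at least $1-cm/N$.*

*(b) For $1\le k<m^2$, the probability $\varepsilon_k(\mathbf A)$ is at most (2).*

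*Proof:* By (6), Theorem 1 applies with $V=V_m$, $n=m-1$, $M=m^2$ and $\Omega=\mathbb F_N^2$. Taking $t=m^2$ gives (a). For (b), take $t=k+1$ and use (3). It remains to absorb the factor $N^2$ into the second term. For $\theta=ck/(mN)\le1$ we have $N\theta\le cm$, and so

$$N^2\theta^{(m-1)/2}\le c^2m^2\,\theta^{(m-5)/2}\le(c\theta)^{m/3}. \tag{7}$$

This proves (b). ∎

**Corollary 3:** *Under the assumptions of Theorem 2, with $c$ and $m_0$ enlarged if necessary, the following holds.*

*(a) If $k\le m^2-6\log N/\log(N/m)$, then $\varepsilon_k(\mathbf A)\le2/N$.*

*(b) If $N\ge m^2/2$ and $k\le m^2-5$, then $\varepsilon_k(\mathbf A)\le c/m$.*

*(c) If $m\le k\le m^2-m$, then $\varepsilon_k(\mathbf A)\le(ck/(mN))^{m/3}$.*

*In each case $\mathbf C$ has $(k,\delta,\epsilon)$-UStRIP, where $\epsilon$ is the stated bound plus $(\delta m)^{-2}$.*

*Proof:* With $c$ as in (2), we may assume $cm/N\le(m/N)^{1/2}\le1/2$. The second term of (2) is then at most $(m/N)^{m/6}\le1/N$. The first term is at most $1/N$ in case (a), and at most $c^5m^5/N^3\le8c^5/m$ in case (b).

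In case (c) we have $(cm/N)^{m^2-k}\le(2ck/(mN))^m$. For $k\ge m^2/2$ this is immediate. For $m\le k<m^2/2$ it follows from $(cm/N)^{m/2}\le c/N$. Now apply (7). The last assertion is Lemma 2. ∎

*Remark 1:* The Singer difference sets considered in [1] have $N=m^2-m+1$. Part (b) applies to them whenever this number is a large enough prime.

*Remark 2:* Theorem 1 with $\mathbb K=\mathbb C$ gives the conclusions of Theorem 2 for every $m\times N$ Vandermonde matrix with distinct nodes, whether or not $N$ is prime.

Uniformly random supports are a model for cross-covariances, but the support of a covariance matrix is symmetric. We therefore also treat the following model.

**Definition 3:** *A random Hermitian matrix with $\ell$ correlations has a fixed diagonal, and its off-diagonal support is a uniformly random set of $\ell$ pairs $\{i,j\}$. Given the pairs, the corresponding entries above the diagonal have a joint density on $\mathbb C^\ell$. The matrix is identified if no other Hermitian matrix with the same diagonal and at most $\ell$ nonzero pairs has the same sketch.*

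If the diagonal is positive, the density may be concentrated on positive definite matrices.

**Theorem 4:** *Under the assumptions of Theorem 2, a random Hermitian matrix with $1\le\ell\le\binom m2$ correlations is identified, except with probability at most*

$$\Big(\frac{cm}N\Big)^{\binom m2-\ell+1}+\Big(\frac{cm}N\Big)^{m/3}.$$

*Proof:* The space $V_m$ is the direct sum of its symmetric and antisymmetric parts,

$$V^+=\{g(x+y,xy):g\in\mathcal P_{m-1}\},\qquad V^-=\{(x-y)\,g(x+y,xy):g\in\mathcal P_{m-2}\}.$$

Indeed, both spaces lie in $V_m$, and their dimensions $\binom{m+1}2$ and $\binom m2$ add up to $m^2$. The map $\{i,j\}\mapsto(i+j,ij)$ is injective. Its image $\Omega\subset\mathbb F_N^2$ has $\binom N2\ge N^2/3$ points.

By (6), the reduction of $\boldsymbol b_i\boldsymbol b_j^*\pm\boldsymbol b_j\boldsymbol b_i^*$ annihilates $V^\mp$. On $V^\pm$ it is a nonzero multiple of $g\mapsto g(i+j,ij)$.

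Let $G\subset\Omega$ correspond to the $\ell$ random pairs. Suppose that

1. $G$ is independent for $\mathcal P_{m-2}$, and
2. $G\cup\{z\}$ is independent for $\mathcal P_{m-1}$ for every $z\in\Omega\setminus G$.

Then the $2\ell$ matrices $\boldsymbol a_i\boldsymbol a_j^*\pm\boldsymbol a_j\boldsymbol a_i^*$ of the chosen pairs are independent over $\mathbb C$. They remain so after adding $\boldsymbol a_i\boldsymbol a_j^*+\boldsymbol a_j\boldsymbol a_i^*$ for any one further pair.

Consequently, sketching is injective on the Hermitian matrices supported on the chosen pairs. Its image $W_G$ has real dimension $2\ell$. For any other set $G'$ of $\ell$ pairs, $W_{G'}$ has real dimension at most $2\ell$ and is not contained in $W_G$. So $W_G\cap W_{G'}$ is a proper subspace of $W_G$. After subtracting the known diagonal, the matrix is identified almost surely.

By Theorem 1, condition 1 fails with probability at most $(cm/N)^{\binom m2-\ell+1}+(cm/N)^{(m-2)/2}$. Since $\binom{m+1}2-\ell\ge m$, Theorem 1 and a union bound over $z$ show that condition 2 fails with probability at most $2N^2(cm/N)^{(m-1)/2}$. Inequality (7) with $k=m^2$ finishes the proof. ∎

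## 5. LOWER BOUNDS

Finally, we show how little room for improvement remains.

**Theorem 5:** *Let $\mathbf A\in\mathbb C^{m\times N}$ be any matrix with nonzero columns, where $N\ge2m$.*

*(a) If $m^2\le k<N^2$, then $\varepsilon_k(\mathbf A)=1$.*

*(b) If $m\le k\le m^2$, then $\varepsilon_k(\mathbf A)\ge(k/(8mN))^m$.*

*Proof:* Any $m^2+1$ columns of $\mathbf C$ are dependent, so (a) follows from Lemma 1.

For (b), the $N$ columns $\overline{\boldsymbol a_0}\otimes\boldsymbol a_j$ span at most $m$ dimensions. A support containing at least $m$ of them is therefore not good. Draw the support sequentially, and form $m$ consecutive blocks of $b=\lfloor k/m\rfloor$ draws. Until $m$ of these columns have appeared, each draw produces one with conditional probability at least $(N-m)/N^2\ge1/(2N)$. Each block thus produces one with conditional probability at least

$$1-\Big(1-\frac1{2N}\Big)^b\ge\frac b{4N}\ge\frac k{8mN}.$$

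Multiplying over the $m$ blocks proves (b). ∎

Together with Corollary 3(c), this shows that $\log(1/\varepsilon_k)$ has order $m\log(mN/k)$ for the frames of Theorem 2 when $m\le k\le m^2-m$. No other sensing matrix has a larger order.

For Hermitian matrices, counting real dimensions shows that $\ell\le m^2/2$ is necessary for every $\mathbf A$. For symmetric row sets, the value $\binom m2$ in Theorem 4 is exact.

**Proposition 2:** *Let $N$ be odd and $\mathcal K=u_0-\mathcal K$ for some $u_0\in\mathbb Z_N$, as is the case for consecutive rows. Then no Hermitian matrix with more than $\binom m2$ nonzero pairs is identified by $\mathbf A_{\mathcal K}$.*

*Proof:* Put $\boldsymbol a_j'=\omega^{-ju_0/2}\boldsymbol a_j$, with $u_0/2$ computed in $\mathbb Z_N$. The entries of $\boldsymbol a_j'$ at $u$ and $u_0-u$ are complex conjugates. Hence all $\boldsymbol a'_j$ lie in one real subspace of dimension $m$. The map $(\boldsymbol a,\boldsymbol b)\mapsto\mathrm i(\boldsymbol a\boldsymbol b^*-\boldsymbol b\boldsymbol a^*)$ is real-bilinear and alternating. Its values on this subspace thus span at most $\binom m2$ real dimensions.

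Its value at $(\boldsymbol a_i',\boldsymbol a_j')$ is the sketch of a nonzero Hermitian matrix supported on the pair $\{i,j\}$. So any set of more than $\binom m2$ pairs supports a Hermitian $\mathbf H\ne0$ with sketch zero. Adding a small multiple of $\mathbf H$ gives a competitor, which is positive definite if the original matrix is. ∎

For large $m$ and prime $N\ge m^2/2$, the largest sparsity with a high-probability uniqueness guarantee is thus between $m^2-5$ and $m^2-1$, for every choice of rows. The values $m^2-4\le k\le m^2-1$ are not settled over this whole range. Our constants are large, so the results are asymptotic. The proofs do not cover Paley frames, where $N=2m+1$, or difference sets of composite order.
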